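\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bH}{\mathbf{H}}

\begin{document}

\title{On the Capacity of the Diamond Half-Duplex Relay Channel under a Total Power Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian diamond channel with two half-duplex relays that do not hear each other and a schedule that does not depend on the data. With fixed transmit powers, successive relaying is known to achieve capacity when the link capacities satisfy a product equation. We show that no equation is needed if the three transmitters share an average power budget. For every choice of non-zero gains, successive relaying achieves the exact capacity once the budget exceeds an explicit threshold. The result extends to $m$ antennas at every node and to fading known at all nodes, provided that the squared singular values of the links stay in an interval $[g_{\min},g_{\max}]$ with $g_{\min}>0$. The logarithm of the worst-case SNR threshold grows as $\Gamma=g_{\max}/g_{\min}$ for constant single-antenna links, and as $\Gamma\log\Gamma$ in general. For constant single-antenna links and two identical relays whose inward gain is at least three times their outward gain, we find the exact threshold.
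\end{abstract}

\section{Introduction}

Two \emph{half-duplex} relays can keep a source and a destination busy at all times, by letting one relay listen while the other transmits. This is \emph{successive relaying}, and its simplest setting is the diamond channel of Schein and Gallager \cite{Schein}. Xue and Sandhu \cite{Xue} showed that the scheme achieves capacity for certain symmetric gains. Bagheri, Motahari and Khandani \cite{BMK08} extended this to all channels whose link capacities satisfy
\begin{equation}\label{eq:product}
C_{01}C_{02}=C_{13}C_{23}.
\end{equation}
They fixed the power of each transmitter, and mentioned power allocation only to set it aside. For general gains, they later determined the capacity to within $0.71$ bit with fixed powers and to within $3.6$ bits with average power constraints \cite{BMK14}. A constant gap for multiple antennas is given in \cite{Mampilly}. Under separate average power constraints, and with a link between the relays, successive relaying is within $O(1/\log P)$ of capacity at high power \cite{Rezaei}. Achievable rates for fading links with buffering relays are studied in \cite{Zlatanov}.

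Condition \eqref{eq:product} describes a set of measure zero. In this paper, we ask how far the optimality of successive relaying extends when power can be moved between the links. It is easy to satisfy \eqref{eq:product} by moving power. This alone proves nothing, because a competing code can move power too, for instance into phases in which the relays beamform. For schedules that do not depend on the data, we prove the following.
\begin{itemize}
\item Under a total power constraint, successive relaying achieves the exact capacity above an explicit power threshold (Theorem~\ref{th:main}). This holds for all non-zero gains. It also holds for equal numbers of antennas at all nodes and for fading known at all nodes, if the singular values are bounded above and away from zero.
\item A threshold is necessary, and ours have the right order in the exponent (Theorems~\ref{th:sharp} and~\ref{th:example}). For a symmetric single-antenna family, Theorem~\ref{th:sharp} gives a necessary and sufficient condition for optimality. In part of its range the cut-set bound is not tight.
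\item With a separate average power constraint at each node and constant single-antenna links, successive relaying is optimal on a non-empty open set of parameters (Theorem~\ref{th:node}).
\end{itemize}
We know of no earlier exact capacity result for this network on an open set of gains under average power constraints. Bounding the capacity through the dual of the cut-set program is an idea of \cite{BMK14}. Theorem~\ref{th:sharp} also uses the correlated codes and the multi-letter bound of Traskov and Kramer \cite{Traskov}, together with Ozarow's auxiliary variable \cite{Ozarow} in the form developed for the multiple access diamond channel in \cite{Kang,Bidokhti}.

\subsection{Notations}
Logarithms are natural and rates are in nats. Boldface $\bX_i$ and $\bY_i$ denote sequences over the whole block. For a matrix $H$, $H^*$ is its conjugate transpose and $\|H\|$ is its largest singular value. We write $\cc(H,K)=\log\det(I+HKH^*)$, $\log^+u=\max(\log u,0)$, and
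\[
\phi(u)=\log u-1+\frac1u\quad(u\ge1),\qquad \phi(u)=0\quad(0\le u<1).
\]

\section{Transmission Model with a Shared Power Budget}

The source, the two relays and the destination are indexed by $0,1,2,3$, and each has $m$ antennas. There is no link from the source to the destination and none between the relays. In each slot the network is in one of the states of Table~\ref{tbl:states}. A listening relay sends $X_i=0$, and a transmitting relay observes nothing. The received signals are
\[
Y_i=H_{0i}X_0+N_i\quad\text{(if relay $i$ listens)},\qquad
Y_3=H_{13}X_1+H_{23}X_2+N_3,
\]
where the noises are independent $\mathcal{CN}(0,I)$ vectors.

\begin{table}[t]
\caption{States of the two relays.}\label{tbl:states}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $S_1$ & $S_2$ & $S_3$ & $S_4$\\ \hline
Relay 1 & Rx & Tx & Rx & Tx\\ \hline
Relay 2 & Rx & Rx & Tx & Tx\\ \hline
\end{tabular}
\end{table}

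We make the following assumptions.
\begin{itemize}
\item The tuple $\bH=(H_{01},H_{02},H_{13},H_{23})$ of $m\times m$ matrices is i.i.d.\ over slots and is known causally at all nodes. Constant links are a special case.
\item Almost surely, every eigenvalue of every $H_{ij}^*H_{ij}$ lies in $[g_{\min},g_{\max}]$, where $g_{\min}>0$. We call $\Gamma=g_{\max}/g_{\min}$ the \emph{spread}. For $m=1$ we write $g_{ij}=|H_{ij}|^2$.
\item The state in a slot may depend on the time, on the matrices seen so far, and on a random seed shared in advance. As in \cite{Xue,BMK08,BMK14}, it does not depend on the message or the noise. The switching pattern therefore carries no data, in contrast to \cite{Kramer}.
\end{itemize}
The source encodes a uniform message $W$ into $n$ slots, and each relay applies arbitrary maps to its past observations. The code must satisfy
\begin{equation}\label{eq:power}
\frac1n\sum_{t=1}^n\E\big[\|X_0[t]\|^2+\|X_1[t]\|^2+\|X_2[t]\|^2\big]\le P,
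\end{equation}
where $P>0$. A positively weighted sum of the three powers reduces to \eqref{eq:power} by rescaling the gains. The capacity $C(P)$ is the supremum of the rates achievable with vanishing error probability.

In the next two sections, we derive an upper bound on $C(P)$ and show that successive relaying meets it when $P$ is large enough.

\section{Cut-Set Upper Bound}

Fix $w>0$, and regard $1/w$ as the price of power. For $\mu\ge0$, water-filling at level $\mu w$ gives
\begin{equation}\label{eq:f}
f(\mu,H)\triangleq\max_{K\succeq0}\Big\{\mu\,\cc(H,K)-\frac{\tr K}{w}\Big\}
=\sum_{k=1}^m\mu\,\phi(\mu wg_k),
\end{equation}
where $g_1,\dots,g_m$ are the eigenvalues of $H^*H$. This function is continuously differentiable in $\mu$ and $w$, with
\begin{equation}\label{eq:df}
\frac{\partial f}{\partial\mu}=\sum_{k=1}^m\log^+(\mu wg_k),\qquad
0\le\frac{\partial f}{\partial w}\le\frac{m\mu}{w}.
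\end{equation}
For $\mu_1,\mu_2\in[0,1]$, define
\begin{align*}
F_2&=f(\mu_2,H_{02})+f(1-\mu_1,H_{13}),\\
F_3&=f(\mu_1,H_{01})+f(1-\mu_2,H_{23}),\\
D(w,\mu_1,\mu_2)&=P/w+\E\max\{F_2,F_3\}.
\end{align*}
Finally, put $\gamma_0=\|H_{01}H_{02}^{-1}\|^2$ and $\gamma_3=\|H_{13}^{-1}H_{23}\|^2$. Both are at most $\Gamma$.

\begin{lem}\label{lem:upper}
Let $0\le\mu_1\le\mu_2\le1$, and suppose that almost surely
\begin{align}
m\,\mu_1\log(1+\gamma_0)&\le f(1-\mu_1,H_{13}),\label{eq:test1}\\
m\,(1-\mu_2)\log(1+\gamma_3)&\le f(\mu_2,H_{02}).\label{eq:test4}
\end{align}
Then $C(P)\le D(w,\mu_1,\mu_2)$.
\end{lem}

\begin{proof}
Let $\Omega$ consist of the seed and of all channel matrices in the block. By Fano's inequality, an achievable rate satisfies $nR\le I(W;\bY_3|\Omega)+o(n)$. We condition on a value of $\Omega$, which fixes the schedule, and drop it from the notation. Data processing gives three of the half-duplex cut-set bounds \cite{Khojastepour}:
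\begin{align}
I(W;\bY_3)&\le I(\bX_0;\bY_1,\bY_2),\label{eq:cutA}\\
I(W;\bY_3)&\le I(W;\bX_2)+I(W;\bY_3|\bX_2)\le I(\bX_0;\bY_2)+I(\bX_1;\bY_3|\bX_2),\label{eq:cutB}\\
I(W;\bY_3)&\le I(\bX_1,\bX_2;\bY_3).\label{eq:cutC}
\end{align}
Add them with weights $\mu_1$, $\mu_2-\mu_1$ and $1-\mu_2$. Each term is at most the sum over slots of its Gaussian maximum-entropy bound. In a given slot let $K_i=\E[X_iX_i^*]$, and let $J$ be the weighted contribution of the slot minus $\tr(K_0+K_1+K_2)/w$. We claim that $J\le\max\{F_2,F_3\}$ in every state.

In state $S_2$, the links $0\to2$ and $1\to3$ receive total weights $\mu_2$ and $1-\mu_1$. Hence $J\le F_2$ by \eqref{eq:f}. In state $S_3$, the links $0\to1$ and $2\to3$ receive weights $\mu_1$ and $1-\mu_2$, so $J\le F_3$.

In state $S_1$, we have $H_{01}^*H_{01}+H_{02}^*H_{02}\preceq(1+\gamma_0)H_{02}^*H_{02}$. The slot thus contributes at most $\cc(H_{02},K_0)+m\log(1+\gamma_0)$ to \eqref{eq:cutA}, at most $\cc(H_{02},K_0)$ to \eqref{eq:cutB}, and nothing to \eqref{eq:cutC}. By \eqref{eq:test1},
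\[
J\le f(\mu_2,H_{02})+m\mu_1\log(1+\gamma_0)\le F_2.
\]

In state $S_4$, put $T=H_{13}^{-1}H_{23}$ and $K=K_1+\gamma_3^{-1}TK_2T^*$. Then $K\succeq K_1$ and $\tr K\le\tr(K_1+K_2)$. Whatever the correlation between the relays, the Cauchy--Schwarz inequality gives
\[
\E\big[(X_1+TX_2)(X_1+TX_2)^*\big]\preceq(1+\gamma_3)K_1+(1+\gamma_3^{-1})TK_2T^*=(1+\gamma_3)K.
\]
The slot thus contributes nothing to \eqref{eq:cutA}, at most $\cc(H_{13},K)$ to \eqref{eq:cutB}, and at most $\cc(H_{13},K)+m\log(1+\gamma_3)$ to \eqref{eq:cutC}. By \eqref{eq:test4},
\[
J\le f(1-\mu_1,H_{13})+m(1-\mu_2)\log(1+\gamma_3)\le F_2.
\]

This proves the claim. Summing over slots, averaging over $\Omega$ and using \eqref{eq:power} completes the proof.
\end{proof}

\section{Achievable Rate under Successive Relaying}

A successive relaying policy uses state $S_3$ with probability $\lambda(\bH)$ and state $S_2$ otherwise. It assigns an input covariance $K_{ij}(\bH)$ to each link. The two active links never interfere, so point-to-point codes \cite{Goldsmith,Telatar} achieve the rates
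\begin{align*}
A_1&=\E[\lambda\,\cc(H_{01},K_{01})],& B_1&=\E[(1-\lambda)\,\cc(H_{13},K_{13})],\\
A_2&=\E[(1-\lambda)\,\cc(H_{02},K_{02})],& B_2&=\E[\lambda\,\cc(H_{23},K_{23})].
\end{align*}
Transmission proceeds over many blocks, and each relay forwards what it decoded in the previous block. The resulting rate is
\[
R_{SR}(P)=\sup\ \big[\min\{A_1,B_1\}+\min\{A_2,B_2\}\big],
\]
where the supremum is over policies with $\E[\lambda\tr(K_{01}+K_{23})+(1-\lambda)\tr(K_{02}+K_{13})]\le P$.

For constant links, write $C_{ij}=\cc(H_{ij},K_{ij})$. A policy with $0<\lambda<1$ that wastes no power has $\lambda C_{01}=(1-\lambda)C_{13}$ and $(1-\lambda)C_{02}=\lambda C_{23}$. It therefore satisfies \eqref{eq:product} automatically.

Two lemmas precede the main theorem. The first identifies $R_{SR}$ with the minimum of $D$, and the second locates the minimizer.

\begin{lem}\label{lem:dual}
$R_{SR}(P)=\min D(w,\mu_1,\mu_2)$, where $w>0$ and $\mu_1,\mu_2\in[0,1]$. The minimum is attained, and every minimizer has $w\ge P/(2m)$.
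\end{lem}

\begin{proof}
$R_{SR}$ is the supremum of $R_1+R_2$ over policies and real numbers $R_1,R_2$, subject to $R_i\le A_i$, $R_i\le B_i$ and the power constraint. In the variables $\lambda$, $\lambda K_{01}$, $\lambda K_{23}$, $(1-\lambda)K_{02}$ and $(1-\lambda)K_{13}$, the rates are concave and the power is linear. The program has a finite value, and zero power with $R_1=R_2=-1$ is strictly feasible. Hence strong duality holds and the dual optimum is attained \cite[Sec.~8.6]{Luenberger}.

The Lagrangian is bounded in $R_i$ only if the two multipliers of $R_i$ add up to one. Call them $\mu_i$ and $1-\mu_i$. It is then bounded in the covariances only if the multiplier of the power is positive. Call it $1/w$. Maximizing separately for each $\bH$ gives $D$.

By \eqref{eq:df}, the derivatives of $F_2$ and $F_3$ in $w$ are at most $2m/w$. The derivative of $P/w$ is $-P/w^2$. So $D$ is strictly decreasing in $w$ on $(0,P/(2m))$.
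\end{proof}

Exchanging the names of the relays exchanges $\mu_1$ with $\mu_2$ and $F_2$ with $F_3$. We may therefore assume that a minimizer has $\mu_1\le\mu_2$.

\begin{lem}\label{lem:mu}
If a minimizer has $\mu_1\le\mu_2$ and $wg_{\min}\ge2$, then
\[
\mu_2\ge\frac1{1+\Gamma}\qquad\text{and}\qquad 1-\mu_1\ge\frac1{1+\Gamma}.
\]
\end{lem}

\begin{proof}
Suppose that $\mu_2<1/(1+\Gamma)$. Then for all $i,j\in\{1,2\}$,
\[
\mu_iwg_{\max}<\frac{\Gamma}{1+\Gamma}\,wg_{\min}<(1-\mu_j)wg_{\min},
\]
and the middle term is at least one. By \eqref{eq:df}, raising $\mu_1$ and $\mu_2$ by the same small amount strictly lowers both $F_2$ and $F_3$ for every $\bH$. This contradicts minimality. If $1-\mu_1<1/(1+\Gamma)$, lower both multipliers instead.
\end{proof}

\begin{thm}\label{th:main}
Successive relaying achieves the capacity, that is,
\[
C(P)=R_{SR}(P)=\min_{w,\mu_1,\mu_2}D(w,\mu_1,\mu_2),
\]
in each of the following cases:
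\begin{enumerate}
\item[(a)] $Pg_{\min}/m\ge2e\,(1+\Gamma)^{\Gamma+1}$;
\item[(b)] $m=1$, the links are constant, and $Pg_{\min}\ge2e\,(1+\Gamma)\,e^{5\Gamma/4}$.
\end{enumerate}
\end{thm}

\begin{proof}
Take a minimizer with $\mu_1\le\mu_2$. By Lemmas~\ref{lem:upper} and~\ref{lem:dual}, it suffices to verify \eqref{eq:test1} and \eqref{eq:test4}. Put $L=\Gamma\log(1+\Gamma)$ in case (a) and $L=5\Gamma/4$ in case (b). Lemma~\ref{lem:dual} gives $wg_{\min}\ge(1+\Gamma)e^{L+1}$. Lemma~\ref{lem:mu} and the inequality $\phi(u)\ge\log u-1$ then give
\[
f(\mu_2,H_{02})\ge m\mu_2L,\qquad f(1-\mu_1,H_{13})\ge m(1-\mu_1)L.
\]
It remains to show that
\begin{equation}\label{eq:need}
\frac{1-\mu_2}{\mu_2}\log(1+\gamma_3)\le L,\qquad
\frac{\mu_1}{1-\mu_1}\log(1+\gamma_0)\le L.
\end{equation}
By Lemma~\ref{lem:mu}, both fractions are at most $\Gamma$. This settles case (a).

In case (b), $\gamma_3=g_{23}/g_{13}$ and $\gamma_0=g_{01}/g_{02}$. The substitution $(\mu_1,\mu_2)\to(1-\mu_2,1-\mu_1)$, $g_{01}\leftrightarrow g_{23}$, $g_{02}\leftrightarrow g_{13}$ preserves $F_2$, $F_3$ and the order of the multipliers, and it exchanges the two inequalities in \eqref{eq:need}. We therefore prove only the first. Its left side is at most $\Gamma\log2$ if $\gamma_3\le1$, and at most $\log(1+\Gamma)$ if $\mu_2\ge1/2$. So assume that $y=\log\gamma_3>0$ and $\mu_2<1/2$.

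Let $C_{0i}=\log^+(\mu_iwg_{0i})$ and $C_{i3}=\log^+((1-\mu_i)wg_{i3})$. Moving $(\mu_1,\mu_2)$ in a direction $(\alpha_1,\alpha_2)$ with positive entries changes $F_2$ and $F_3$ at the rates
\[
\alpha_2C_{02}-\alpha_1C_{13}\qquad\text{and}\qquad\alpha_1C_{01}-\alpha_2C_{23}.
\]
If $C_{01}C_{02}<C_{13}C_{23}$, some such direction makes both rates negative. Minimality thus forces $C_{01}C_{02}\ge C_{13}C_{23}$.

Put $r=\mu_2/(1-\mu_2)$ and $\ell=\log((1-\mu_2)wg_{\min})$. Then $\ell\ge\log\Gamma\ge y$, and
\[
C_{01},C_{02}\le\ell+\log(r\Gamma),\qquad C_{13}\ge\ell,\qquad C_{23}\ge\ell+y.
\]
Consequently $\ell+\log(r\Gamma)\ge\sqrt{\ell(\ell+y)}\ge\ell+2y/5$, where the last step uses $y\le\ell$. It follows that
\[
\frac{\log(1+\gamma_3)}{r}\le\Gamma\,(y+\log2)\,e^{-2y/5}\le\frac{5\cdot2^{2/5}}{2e}\,\Gamma<\frac54\,\Gamma.
\]
This proves \eqref{eq:need}.
\end{proof}

\section{Tightness of the Power Thresholds}

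The thresholds of Theorem~\ref{th:main} grow quickly with the spread. We now show that this growth cannot be avoided.

Consider constant single-antenna links with $g_{01}=g_{02}=\kappa g$ and $g_{13}=g_{23}=g$. Define
\begin{equation}\label{eq:sym}
u=1+\frac{\kappa gP}{1+\kappa},\qquad \mu=\frac1{1+\kappa},\qquad w=\frac{(1+\kappa)u}{\kappa g}.
\end{equation}
Taking $\lambda=1/2$ and SNR $u-1$ on every link uses power $P$ and gives rate $\log u$. Since $\mu w\kappa g=(1-\mu)wg=u$, we have $F_2=F_3=\phi(u)$ at $\mu_1=\mu_2=\mu$. Hence
\begin{equation}\label{eq:symrate}
R_{SR}(P)=D(w,\mu,\mu)=P/w+\phi(u)=\log u.
\end{equation}
Lemma~\ref{lem:upper} shows that this is the capacity if $\phi(u)\ge\max\{\kappa,1/\kappa\}\log2$. For four equal gains, for example, $C(P)=\log(1+gP/2)$ whenever $gP\ge7$.

For $\kappa\ge3$ we can find the exact threshold. For $u\ge1$ and $0\le\rho<1$, let
\[
\psi_\rho(u)=\kappa\,\phi\big((1+\rho)u\big)+\log(1-\rho^2)-(1+\kappa)\phi(u),\qquad
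\Psi(u)=\max_{0\le\rho<1}\psi_\rho(u).
\]

\begin{lem}\label{lem:root}
For $\kappa\ge3$ there is a number $u^*>1+\kappa$ such that $\Psi>0$ on $[1,u^*)$, $\Psi(u^*)=0$, and $\Psi<0$ on $(u^*,\infty)$. As $\kappa\to\infty$, $u^*\sim2^{\kappa+2}/\kappa$.
\end{lem}

\begin{proof}
Expanding $\phi$ gives
\begin{equation}\label{eq:psi}
\psi_\rho(u)=\kappa\log(1+\rho)+\log(1-\rho^2)+1-\log u-\frac1u\Big(1+\frac{\kappa\rho}{1+\rho}\Big).
\end{equation}
As a function of $u$, this increases up to $1+\kappa\rho/(1+\rho)$ and decreases afterwards. So $\Psi$ is continuous, decreases strictly on $[1+\kappa/2,\infty)$, and tends to $-\infty$.

To see that $\Psi>0$ on $[1,1+\kappa]$, use $\rho=1/5$ on $[1,2]$ and $\rho=1/2$ on $[2,1+\kappa]$. By unimodality only the endpoints need checking. For fixed $u$, $\psi_\rho(u)$ is nondecreasing in $\kappa$, and at $\kappa=3$ we have
\[
\psi_{1/5}(1)>0.006,\qquad\psi_{1/5}(2)>0.06,\qquad\psi_{1/2}(2)>0.23.
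\]
The remaining value is
\[
\psi_{1/2}(1+\kappa)=\kappa\log\frac32+\frac{2\kappa}{3(1+\kappa)}-\log\frac{4(1+\kappa)}3,
\]
which exceeds $0.04$ at $\kappa=3$ and increases for $\kappa\ge3$.

The sum of the first two terms of \eqref{eq:psi} is largest at $\rho=\kappa/(\kappa+2)$, where it equals
\[
\Lambda=(\kappa+1)\log\frac{2(\kappa+1)}{\kappa+2}+\log\frac2{\kappa+2}.
\]
Thus $0\le\Lambda+1-\log u^*\le(1+\kappa/2)/u^*<1$. In particular $u^*$ is exponential in $\kappa$, so $(1+\kappa/2)/u^*\to0$. Hence $u^*\sim e^{\Lambda+1}\sim2^{\kappa+2}/\kappa$.
\end{proof}

\begin{thm}\label{th:sharp}
Let $m=1$, and let the links be constant with $g_{01}=g_{02}=\kappa g$, $g_{13}=g_{23}=g$ and $\kappa\ge3$. With $u$ as in \eqref{eq:sym}, successive relaying achieves the capacity if and only if $u\ge u^*$.
\end{thm}

The threshold rate $\log_2u^*$ is about $2.15$ bits for $\kappa=3$ and $3.11$ bits for $\kappa=4$. Since $\Gamma=\kappa$ here, the threshold on $Pg_{\min}$ is asymptotic to $2^{\Gamma+2}/\Gamma$. The exponent in Theorem~\ref{th:main}(b) therefore has the right order.

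\begin{proof}
Let $\rho$ maximize $\psi_\rho(u)$. Since $u>1$, the derivative in $\rho$ is positive at $0$, so $0<\rho<1$. Put
\[
v=(1+\rho)u,\qquad s=\frac{v-1}{2(1+\rho)},\qquad\eta=\frac v\kappa.
\]
The stationarity condition in $\rho$ reads $\kappa(1-1/v)=2\rho/(1-\rho)$. Equivalently,
\begin{equation}\label{eq:foc}
v-1=\frac{2\rho\eta}{1-\rho},\qquad\text{or}\qquad(1-\rho^2)s=\rho\eta.
\end{equation}

\emph{1) A better scheme for $u<u^*$.}
We use the following result \cite[Cor.~2]{Kang}, stated for complex signals. Suppose that a source feeds each of two relays through a noiseless link of $\beta$ nats per slot, and that the relays reach the destination over a Gaussian multiple access channel with SNR $s$ each. Then all rates below
\[
\min\big\{\beta+\log(1+(1-\rho^2)s),\ 2\beta+\log(1-\rho^2),\ \log(1+2s(1+\rho))\big\}
\]
are achievable. Choose $2\beta=\log v-\log(1-\rho^2)$. The last two terms then equal $\log v$. The first is at least $\log v$, because
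\[
\big(1+(1-\rho^2)s\big)^2-(1-\rho^2)v=\big((1-\rho^2)s-\rho\big)^2\ge0.
\]

Run this code in state $S_4$ for a fraction $\epsilon$ of the time, and split the remaining time equally between $S_2$ and $S_3$. The relays receive their indices for state $S_4$ one block earlier, along with their other data. For an overall rate $R$, the second hop must carry $R-\epsilon\log v$ in states $S_2$ and $S_3$. The first hop must carry $R-\epsilon\log v+2\epsilon\beta=R-\epsilon\log(1-\rho^2)$. The power required is
\begin{equation}\label{eq:Peps}
\frac{1-\epsilon}{\kappa g}\Big(e^{\frac{R-\epsilon\log(1-\rho^2)}{1-\epsilon}}-1\Big)
+\frac{1-\epsilon}{g}\Big(e^{\frac{R-\epsilon\log v}{1-\epsilon}}-1\Big)+\frac{2\epsilon s}{g}.
\end{equation}
At $R=\log u$ and $\epsilon=0$ this equals $P$. Using $2s/u=1-1/v$, its derivative in $\epsilon$ there is
\[
\frac{u}{\kappa g}\big[\phi(u)-\log(1-\rho^2)\big]+\frac ug\big[\phi(u)-\phi(v)\big]=-\frac{u}{\kappa g}\,\Psi(u)<0.
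\]
So for small $\epsilon>0$ the rate $\log u$ needs less power than $P$. By continuity, a larger rate is achievable with power $P$.

\emph{2) Converse for $u\ge u^*$.}
Here $u>1+\kappa\ge4$, so $\eta>1$. Also $\mu\le1/4$. Condition on $\Omega$ as in Lemma~\ref{lem:upper}. The relay inputs are independent given $\bX_0$, so
\[
I(\bX_0;\bX_1,\bX_2)+I(\bX_1;\bX_2)=I(\bX_0;\bX_1)+I(\bX_0;\bX_2).
\]
Data processing then gives
\begin{equation}\label{eq:TK}
I(W;\bY_3)\le I(\bX_0;\bY_1)+I(\bX_0;\bY_2)-I(\bX_1;\bX_2).
\end{equation}
Let $\bY$ be the part of $\bY_3$ received in state $S_4$. Let $\bV$ be $\bY$ plus independent white Gaussian noise of variance $\eta-1$, and write $\bX=(\bX_1,\bX_2)$. From $I(\bX_1;\bX_2,\bV)\ge I(\bX_1;\bV)$ we get
\[
I(\bX_1;\bX_2)\ge I(\bX;\bV)-I(\bX_1;\bV|\bX_2)-I(\bX_2;\bV|\bX_1).
\]
Insert this in \eqref{eq:TK}, and add \eqref{eq:TK} and \eqref{eq:cutC} with weights $\mu$ and $1-\mu$. As before, we subtract the energy divided by $w$ and bound the contribution of each slot. By \eqref{eq:symrate}, it suffices to show that each contribution is at most $\phi(u)$.

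In states $S_2$ and $S_3$ this follows from \eqref{eq:f}. In state $S_1$ both first-hop links have weight $\mu$, so the contribution is at most $2\mu\,\phi(2u)\le\phi(2u)/2$. This is at most $\phi(u)$, because $2\phi(u)-\phi(2u)=\log(u/2)-1+3/(2u)$ is positive for $u\ge4$.

Since $I(\bX;\bY)-I(\bX;\bV)=I(\bX;\bY|\bV)$, the information terms left for state $S_4$ are
\begin{equation}\label{eq:S4}
(1-2\mu)I(\bX;\bY)+\mu I(\bX;\bY|\bV)+\mu I(\bX_1;\bV|\bX_2)+\mu I(\bX_2;\bV|\bX_1).
\end{equation}
In one such slot, let $U_i=H_{i3}X_i$ and
\[
\sigma=\E|U_1+U_2|^2,\qquad\tau_1=\E|U_1-\rho U_2|^2,\qquad\tau_2=\E|U_2-\rho U_1|^2.
\]
Bound each differential entropy by that of a Gaussian variable whose variance is the error of a linear estimate. The four informations in \eqref{eq:S4} are then at most the sums over slots of
\[
\log(1+\sigma),\qquad\log\frac{\eta(1+\sigma)}{\eta+\sigma},\qquad\log\Big(1+\frac{\tau_1}\eta\Big),\qquad\log\Big(1+\frac{\tau_2}\eta\Big),
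\]
respectively. Thus \eqref{eq:S4} is at most the sum over slots of
\[
\Theta=(1-\mu)\log(1+\sigma)-\mu\log\Big(1+\frac\sigma\eta\Big)+\mu\log\Big(1+\frac{\tau_1}\eta\Big)+\mu\log\Big(1+\frac{\tau_2}\eta\Big).
\]
The function $\Theta$ is concave in $(\sigma,\tau_1,\tau_2)$, because $\mu\le1/2$ and $\eta\ge1$. We bound it by its tangent plane at $\sigma=v-1$, $\tau_1=\tau_2=\rho\eta$. By \eqref{eq:foc}, this point corresponds to signals $U_1,U_2$ of power $s$ each and correlation $\rho$. Using \eqref{eq:foc} and $(1-\mu)/v=\mu/\eta$, the value and the gradient there are
\[
(1-\mu)\log v+\mu\log(1-\rho^2)\qquad\text{and}\qquad\frac{\mu}{\eta(1+\rho)}\,(2\rho,1,1).
\]
Let $\mathcal E=\E|U_1|^2+\E|U_2|^2$. The cross terms cancel in $2\rho\sigma+\tau_1+\tau_2=(1+\rho)^2\mathcal E$. The linear part of the tangent plane is therefore
\[
\frac{\mu(1+\rho)}{\eta}\,\mathcal E=\frac{1-\mu}{u}\,\mathcal E=\frac{\mathcal E}{gw},
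\]
which is exactly the energy of the relays divided by $w$. At the point of tangency $\mathcal E=2s$. Hence
\[
\Theta-\frac{\mathcal E}{gw}\le(1-\mu)\phi(v)+\mu\log(1-\rho^2)=\phi(u)+\mu\Psi(u)\le\phi(u),
\]
and $C(P)\le\log u$ follows.
\end{proof}

\begin{rem}
For large $\kappa$, the cut-set bound cannot give this converse. Take $u=u^*$ and the schedule of part 1), with jointly Gaussian inputs of correlation $\rho$ in state $S_4$, but delete the term $\log(1-\rho^2)$ from \eqref{eq:Peps}. The cuts around the source and the destination equal $R$. The other two cuts equal $R+\epsilon[\log(1+\rho\eta)-\frac12\log v]$. For large $\kappa$ this exceeds $R$, since $\rho\ge1/2$ by \eqref{eq:foc} and $v>4\kappa^2$ by Lemma~\ref{lem:root}. The derivative of the power is now $u\log(1-\rho^2)/(\kappa g)<0$. Thus, at $u^*$ and slightly above it, successive relaying achieves a capacity that is strictly below the cut-set bound.
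\end{rem}

The next example shows that the extra factor $\log\Gamma$ in the exponent of Theorem~\ref{th:main}(a) is also needed.

\begin{thm}\label{th:example}
For every sufficiently large $\Gamma$, there is a fading channel with $m=2$ and spread $\Gamma$, and a power $P$ with $Pg_{\min}/m\ge\Gamma^{\Gamma/4}-1$, such that $C(P)>R_{SR}(P)$.
\end{thm}

\begin{proof}
Let $H_{01}=H_{02}=\sqrt\Gamma\,I$. With probability $1/\log\Gamma$, let $H_{13}=\operatorname{diag}(\sqrt\Gamma,1)$ and $H_{23}=\operatorname{diag}(1,\sqrt\Gamma)$; we call such slots rare. Otherwise let $H_{13}=H_{23}=I$. Put $u=\Gamma^{\Gamma/4}$, and define $\mu$ and $w$ by $(1-\mu)w=u$ and $\mu w=\sqrt e\,u/\Gamma$.

Take $\lambda=1/2$, with water level $\mu w$ on the first hop and $u$ on the second. Let $P$ be the power used, so that $P\ge2(u-1)$. Each hop carries $2\log u+1$ nats per slot on average, split equally between the relays. At $\mu_1=\mu_2=\mu$ we have $F_2=F_3$ for both values of $\bH$. The policy thus maximizes the Lagrangian of Lemma~\ref{lem:dual} with all constraints tight, and $R_{SR}(P)=2\log u+1$.

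Now convert a small fraction $\epsilon$ of all slots to state $S_4$, taking them from the rare slots and equally from $S_2$ and $S_3$. In these slots each relay sends its own data on its strong antenna only, at water level $u$. The two signals arrive on different antennas. Per converted slot, the second hop gains $\log\Gamma$ nats, the first hop loses $2\log u+1$ nats, and the power rises by less than one.

Restore the original rates by adjusting the water levels in the other slots. To first order, the power cost of one nat equals the water level. The total power therefore changes by at most
\[
\epsilon\big[1+\mu w(2\log u+1)-u\log\Gamma\big]+O(\epsilon^2)
=\epsilon u\Big[\frac1u+\frac{\sqrt e}\Gamma-\Big(1-\frac{\sqrt e}2\Big)\log\Gamma\Big]+O(\epsilon^2).
\]
This is negative for large $\Gamma$ and small $\epsilon$. Spending the saved power on all four links gives a rate above $R_{SR}(P)$.
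\end{proof}

\section{Separate Average Power Constraints}

Finally, we replace \eqref{eq:power} by the three constraints $\frac1n\sum_t\E|X_i[t]|^2\le P_i$, for $i=0,1,2$. Nodes can no longer exchange power, but the source can still divide its power between the two phases, as suggested in \cite{BMK08}.

\begin{thm}\label{th:node}
For $m=1$, constant links and separate average power constraints, successive relaying achieves the capacity on a non-empty open set of parameters $(g_{01},g_{02},g_{13},g_{23},P_0,P_1,P_2)$.
\end{thm}

\begin{proof}
Use $\lambda\in(0,1)$ as a parameter in place of $P_0$, by setting
\begin{gather*}
C_{13}=\log\Big(1+\frac{g_{13}P_1}{1-\lambda}\Big),\qquad
C_{23}=\log\Big(1+\frac{g_{23}P_2}{\lambda}\Big),\\
C_{01}=\frac{1-\lambda}{\lambda}C_{13},\qquad C_{02}=\frac{\lambda}{1-\lambda}C_{23},\qquad
P_0=\lambda\frac{e^{C_{01}}-1}{g_{01}}+(1-\lambda)\frac{e^{C_{02}}-1}{g_{02}}.
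\end{gather*}
Successive relaying then achieves $R=(1-\lambda)C_{13}+\lambda C_{23}$. Write $\phi_{ij}=\phi(e^{C_{ij}})$. Differentiation gives $\partial P_0/\partial\lambda=-Q$, where
\[
Q=\frac{e^{C_{01}}}{g_{01}}(\phi_{01}+\phi_{13})-\frac{e^{C_{02}}}{g_{02}}(\phi_{02}+\phi_{23}).
\]
Wherever the denominators are non-zero, define
\[
w_0=\frac{Q}{\phi_{13}-\phi_{23}},\qquad
\mu_i=\frac{e^{C_{0i}}}{w_0g_{0i}},\qquad
w_i=\frac{e^{C_{i3}}}{(1-\mu_i)g_{i3}}\qquad(i=1,2).
\]

Suppose that $0<\mu_1<\mu_2<1$. Divide the input of node $i$ by $\sqrt{w_i}$ and multiply its outward gains by $w_i$. Every admissible code now satisfies \eqref{eq:power} with $P=\sum_iP_i/w_i$. At $w=1$, the powers of our policy are the water-filling powers, and
\[
F_2=\mu_2\phi_{02}+(1-\mu_1)\phi_{13},\qquad F_3=\mu_1\phi_{01}+(1-\mu_2)\phi_{23}.
\]
These are equal by the choice of $w_0$. Hence
\begin{align*}
D&=P+(1-\lambda)F_2+\lambda F_3\\
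&=(1-\lambda)\big[\mu_2C_{02}+(1-\mu_1)C_{13}\big]+\lambda\big[\mu_1C_{01}+(1-\mu_2)C_{23}\big]=R.
\end{align*}
So $R$ is the capacity whenever \eqref{eq:test1} and \eqref{eq:test4} hold for the rescaled gains.

We exhibit one point at which all these conditions are strict. Let
\[
\theta=\frac{\phi(e^3)}{\phi(e^3)+\phi(e^4)}\approx0.404,\qquad
g_{01}=g_{23}=\frac{e^4}\theta,\qquad g_{02}=g_{13}=\frac{e^3}{1-\theta},\qquad\lambda=\frac37.
\]
Choose $P_1$ and $P_2$ so that $C_{13}=3$ and $C_{23}=4$. Then $C_{01}=4$, $C_{02}=3$ and $Q=\phi(e^3)-\phi(e^4)\ne0$. Moreover $w_0=w_1=w_2=1$, $\mu_1=\theta$ and $\mu_2=1-\theta$. Both \eqref{eq:test1} and \eqref{eq:test4} reduce to
\[
\log\big(1+e(1-\theta)/\theta\big)\le\phi(e^4),
\]
whose left side is below $1.7$ and whose right side exceeds $3$. All the conditions persist near this point. Since $\partial P_0/\partial\lambda\ne0$, the inverse function theorem shows that they hold on an open set of the original parameters.
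\end{proof}

\section{Conclusion}

Under a total power constraint and data-independent scheduling, the optimality of successive relaying extends from the surface $C_{01}C_{02}=C_{13}C_{23}$ to every diamond channel with non-zero gains, above a finite power. The order of the logarithm of the worst-case threshold has been determined, and the threshold itself has been found for a symmetric single-antenna family. The capacity at powers where successive relaying is suboptimal remains open, as does the case of fading laws, such as Rayleigh fading, whose gains are not bounded away from zero.

\begin{thebibliography}{99}

\bibitem{Schein}
B.~Schein and R.~Gallager, ``The Gaussian parallel relay network,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2000.

\bibitem{Xue}
F.~Xue and S.~Sandhu, ``Cooperation in a half-duplex Gaussian diamond relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, pp.~3806--3814, 2007.

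\bibitem{BMK08}
H.~Bagheri, A.~S. Motahari, and A.~K. Khandani, ``On the capacity of the diamond half-duplex relay channel,'' arXiv:0805.2641, 2008.

\bibitem{BMK14}
H.~Bagheri, A.~S. Motahari, and A.~K. Khandani, ``On the capacity of the half-duplex diamond channel under fixed scheduling,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, 2014. Preprint: arXiv:0911.1426.

\bibitem{Mampilly}
A.~V. Mampilly and S.~Bhashyam, ``On the capacity of the half-duplex MIMO Gaussian diamond channel,'' arXiv:1602.01982, 2016.

\bibitem{Rezaei}
S.~S. Changiz Rezaei, S.~Oveis Gharan, and A.~K. Khandani, ``Cooperative strategies for the half-duplex Gaussian parallel relay channel: Simultaneous relaying versus successive relaying,'' arXiv:0810.4657, 2008.

\bibitem{Zlatanov}
N.~Zlatanov, V.~Jamali, and R.~Schober, ``Achievable rates for the fading half-duplex single relay selection network using buffer-aided relaying,'' arXiv:1504.02242, 2015.

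\bibitem{Traskov}
D.~Traskov and G.~Kramer, ``Reliable communication in networks with multi-access interference,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2007.

\bibitem{Ozarow}
L.~Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol.~59, no.~10, pp.~1909--1921, 1980.

\bibitem{Kang}
W.~Kang, N.~Liu, and W.~Chong, ``The Gaussian multiple access diamond channel,'' arXiv:1104.3300.

\bibitem{Bidokhti}
S.~Saeedi Bidokhti and G.~Kramer, ``Capacity bounds for a class of diamond networks,'' arXiv:1401.6135, 2014.

\bibitem{Kramer}
G.~Kramer, ``Models and theory for relay channels with receive constraints,'' in \emph{Proc. Allerton Conf. Commun., Control, Comput.}, 2004.

\bibitem{Khojastepour}
M.~A. Khojastepour, A.~Sabharwal, and B.~Aazhang, ``Bounds on achievable rates for general multi-terminal networks with practical constraints,'' in \emph{Proc. Inf. Process. Sens. Netw.}, 2003.

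\bibitem{Goldsmith}
A.~J. Goldsmith and P.~P. Varaiya, ``Capacity of fading channels with channel side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~6, pp.~1986--1992, 1997.

\bibitem{Telatar}
E.~Telatar, ``Capacity of multi-antenna Gaussian channels,'' \emph{Eur. Trans. Telecommun.}, vol.~10, no.~6, pp.~585--595, 1999.

\bibitem{Luenberger}
D.~G. Luenberger, \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\end{thebibliography}
\end{document}
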